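# Sharp conditions for consistent variable selection by the rule-based variable priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable Priority (VarPro) scores a feature by comparing the average response in a rule's region with the average after the constraints on that feature are dropped. Lu and Ishwaran proved that the score of a fixed set of noise variables tends to zero when the target is smooth, the regions shrink, and there are $O(\log n)$ rules, each holding $\gg\sqrt n\log n$ observations. We determine the rate condition that is actually needed. For $K$ size-weighted leaves of a tree that together hold $M$ observations, and errors of bounded conditional variance, the stochastic part of the *largest* noise score is $O(\sqrt{K/M}+\sqrt n/M)$. The bound holds for every feature distribution, does not depend on the dimension, and is optimal up to a constant. With $q$ conditional moments, the necessary and sufficient rate condition is $M\gg K+n^{1/q}$. Under an overlap condition on the features, smoothness and shrinking regions can be replaced by vanishing approximation error of the tree. We also bound signal scores from below and obtain exact recovery of the signal set. For additive targets, recovery holds with CART rules, correlated features and $\log p=o(n)$.

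## 1. Introduction

Trees are often used to find out which features matter, as well as to predict. Their best-known importance measure, permutation importance [4], evaluates a fitted model at permuted feature vectors and can mislead when features are dependent [2]. The VarPro method of Lu and Ishwaran [11] uses only observed data. It takes a rule from a tree, removes the constraints on one feature, and records the change in the average response. In applications this is done for thousands of features at once. A guarantee for the method should therefore cover all features simultaneously, and should allow leaves of the size that trees produce.

We work in the setting of [11]. The response is $Y$, and the feature vector $X=(X^{(1)},\dots,X^{(p)})$ has an arbitrary law $P$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\subseteq\mathbb R^p$. For a chosen function $g$, put
$$\psi(X)=\mathbb E(g(Y)\mid X),\qquad \varepsilon=g(Y)-\psi(X).$$
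Conditional means, class probabilities and survival probabilities all have this form.

**Definition 1.1.** *The signal set $\mathcal S$ is a set of coordinates, minimal under inclusion, such that some version of $\psi$ depends only on $x^{(\mathcal S)}$. We fix that version. The remaining coordinates form the noise set $\mathcal N$.*

The main theorem of [11] (Theorem 3.1 there) says that the score of a fixed set $S\subseteq\mathcal N$ tends to zero in probability. It assumes finite second moments, a Lipschitz gradient for $\psi$, regions that shrink in the signal coordinates, and a boundedness condition involving the weights. It also restricts the number of rules and their sample sizes:
$$K=O(\log n),\qquad \min_k m_k\gg\sqrt n\,\log n. \tag{1}$$
A companion theorem expands the score of a signal variable, but does not show that the score stays away from zero. VarPro has since been extended to individual importance [12] and unsupervised selection [14]. To our knowledge, (1) has not been relaxed and exact recovery has not been proved.

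Guarantees are available for other scores. The closest in spirit is the Sobol-MDA of Bénard, Da Veiga and Scornet [2], which also ignores the splits on one feature. They prove its consistency in fixed dimension, for a continuous target, sub-Gaussian errors and a feature density bounded above and below. Scornet [13] identifies the limit of impurity importance for additive models with independent features. More recently, Chatterjee, Niu and Bhattacharya [6] select a sufficient set of features using nearest neighbor graphs, and Liu and Zheng [10] prove exact selection for an adaptive minipatch method in additive models with bounded responses. These results do not apply to the VarPro score.

### 1.1. Contributions and outline

Section 2 recalls the score and isolates two geometric properties of released regions. Section 3 contains the main results.

1. Theorem 3.1 bounds the maximum score over all noise variables, in finite samples and with no dependence on $p$ or on tree depth.
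2. Theorem 3.2 gives a matching lower bound. The two theorems replace (1) by a necessary and sufficient condition. When all leaves of a tree are used, the condition is $K=o(n)$, with no minimum leaf size.
3. Theorems 3.4 and 3.5 give a uniform law for all $p$ scores. Under overlap, they remove both the smoothness and the shrinkage assumption.
4. Theorem 3.6 bounds signal scores from below and proves exact recovery.

Section 4 verifies the conditions for CART rules in high dimensions, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2. Rules and their release

### 2.1. Released regions and the importance score

The definitions in this subsection come from [11]. Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample and let $R_1,\dots,R_K\subseteq\mathcal X$ be the regions of $K$ rules. The rules are built from independent data. We condition on that data and treat them as fixed, and limits involving random rules are understood in probability. The rules, the dimension and the distribution may all change with $n$.

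For a set of coordinates $S$, the *released region* $R^S$ consists of the points of $\mathcal X$ that agree with some point of $R$ in all coordinates outside $S$. We write $R^s$ for $R^{\{s\}}$. Let $\bar g(A)$, $\bar\psi(A)$ and $\bar\varepsilon(A)$ be the averages of $g(Y_i)$, $\psi(X_i)$ and $\varepsilon_i$ over $\{i:X_i\in A\}$, with empty averages set to zero. The VarPro score is
$$\Delta_n(S)=\sum_{k=1}^K W_k\,\bigl|\bar g(R_k^S)-\bar g(R_k)\bigr|.$$

Let $m_k=\#\{i:X_i\in R_k\}$ and $M=\sum_k m_k$. The weights are nonnegative, sum to one, and vanish when $m_k=0$. If $M=0$, all weights and scores are zero. Algorithm 1 of [11] uses the *size weights* $W_k=m_k/M$.

### 2.2. The geometry of release

A *box* is a product $\prod_s I_s$ of nonempty measurable sets $I_s\subseteq\mathcal X_s$. Any collection of leaves of an axis-aligned tree is a collection of disjoint boxes. Call $F_k^s=R_k^s\setminus R_k$ the *fringe* of rule $k$ in direction $s$.

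**Lemma 2.1.** *Let $R_1,\dots,R_K$ be pairwise disjoint boxes.*

*(a) For each $k$, the fringes $F_k^1,\dots,F_k^p$ are pairwise disjoint.*

*(b) For $k\ne l$, the regions $R_k^s$ and $R_l^s$ intersect for at most one $s$.*

For (a), a point belongs to $F_k^s$ exactly when $s$ is the only coordinate in which it violates rule $k$. For (b), two disjoint boxes have disjoint sides in some coordinate. Releasing any other coordinate leaves them disjoint.

**Example 1.** Suppose a tree splits only on $x^{(1)}$. Releasing the first coordinate turns every leaf into the whole space, so all the released averages coincide. Releasing another coordinate creates no overlap. Part (b) says that each pair of leaves always behaves this way: it can share observations in one direction only. ∎

KEY IDEA. *An observation can enter a given rule through only one release, and two rules can share observations through only one release. The $p$ scores therefore share a total variance that does not grow with $p$.*

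## 3. Theory

Throughout, $C$ is an absolute constant and $C_q$ depends only on $q$. Their values may change from line to line.

### 3.1. Consistency for noise variables

We use two assumptions.

**(B1)** There are constants $q\ge2$ and $\sigma<\infty$ with $\mathbb E(|\varepsilon|^q\mid X)\le\sigma^q$ almost surely.

**(B2)** The regions are pairwise disjoint boxes, and the weights are functions of $X_1,\dots,X_n$.

With sums and maxima taken over the rules having $m_k>0$, define
$$\eta_n=\sum_kW_k\sup_{x,x'\in R_k}|\psi(x)-\psi(x')|,\qquad \alpha_n=\sum_k\frac{W_k}{\sqrt{m_k}},\qquad \beta_n=n^{1/q}\max_k\frac{W_k}{m_k}.$$
Set $\Phi_2(\alpha,\beta)=\alpha+\beta$, and for $q>2$ set $\Phi_q(\alpha,\beta)=\alpha+\beta+\beta^{1/2}\alpha^{1/\lceil q\rceil}$.

**Theorem 3.1.** *Under (B1) and (B2), for all $n$, $p$ and $K$,*
$$\mathbb E\Bigl[\max_{s\in\mathcal N}\Delta_n(s)\Bigm|X_1,\dots,X_n\Bigr]\le\eta_n+C_q\,\sigma\,\Phi_q(\alpha_n,\beta_n).$$
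*For size weights, the left side is at most*
$$\eta_n+C\sigma\Bigl(\sqrt{\frac KM}+\frac{\sqrt n}{M}\Bigr), \tag{2}$$
*and $\max_{s\in\mathcal N}\Delta_n(s)\xrightarrow{p}0$ whenever $\eta_n\xrightarrow{p}0$ and*
$$\frac{M}{K+n^{1/q}}\xrightarrow{p}\infty. \tag{3}$$

Merging coordinates into disjoint groups preserves boxes. The theorem therefore also holds for the maximum of $\Delta_n(S)$ over any family of disjoint sets $S\subseteq\mathcal N$.

The term $\eta_n$ replaces assumptions (A2)–(A4) of [11]. Those assumptions imply $\eta_n\to0$ by the mean value theorem (see Appendix C there). Uniform continuity of $\psi$ also suffices if the regions shrink uniformly in the signal coordinates.

Condition (3) changes the role of $K$. The argument in [11] needs each rule to hold $\gg K\sqrt n$ points, so additional rules are costly. With $q=2$ and rules of common size $m$, condition (3) asks only for $m\to\infty$ and $m\gg\sqrt n/K$. Additional rules thus permit smaller regions.

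### 3.2. The rate condition cannot be improved

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $q\ge2$ and $2\le K\le\bar M\le n$. Then there are a dimension $p$, a distribution with $\psi\equiv0$ satisfying (B1) with $\sigma=1$, and $K$ leaves of a tree with $\mathbb EM=\bar M$, such that for size weights*
$$\mathbb P\Bigl\{\max_s\Delta_n(s)\ge c\Bigl(\sqrt{\frac K{\bar M}}+\frac{n^{1/q}}{\bar M}\Bigr)\Bigr\}\ge c.$$

In these examples every variable is noise and $\eta_n=0$. A nonempty signal set can be added by appending an independent uniform feature on $[0,1]$ and taking $\psi(x)=x^{(p+1)}/n$. This changes $\eta_n$ and each score by at most $1/n$.

For $q=2$, the theorem shows that both stochastic terms in (2) have the correct order. For general $q$, fix sequences with $2\le K\le\bar M\le n$. The largest noise score tends to zero for all size-weighted problems with these parameters that satisfy (B1), (B2) and $\eta_n\to0$ *if and only if* $\bar M/(K+n^{1/q})\to\infty$.

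The theorem in [11] concerns one set $S$, but it allows arbitrary regions and weights and only an unconditional second moment. In that generality an elementary argument already improves on (1).

**Proposition 3.3.** *Let the regions be arbitrary and possibly overlapping, in a feature space that need not be a product. Let $S\subseteq\mathcal N$ and $\eta_n\xrightarrow{p}0$. Then $\Delta_n(S)\xrightarrow{p}0$ in each of the following cases.*

*(a) $\mathbb E\varepsilon^2$ is bounded, the weights are arbitrary, and $\min_km_k/\sqrt{n\log(2K)}\xrightarrow{p}\infty$.*

*(b) (B1) holds, the weights are functions of $X_1,\dots,X_n$, and $\alpha_n\xrightarrow{p}0$.*

Part (a) contains Theorem 3.1 of [11]. With the rule sizes in (1), it allows $K=n^{\log n}$ in place of $O(\log n)$. Part (b) shows that the term $n^{1/q}$ in (3) is the whole cost of treating all variables at once.

### 3.3. Consistency without smoothness or shrinking regions

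Greedy trees need not have shrinking leaves, and for a rough target $\eta_n$ may stay large. To handle such cases we first compare each score with its population version. Let $\theta(A)=\mathbb E(\psi(X)\mid X\in A)$ and $\pi=\sum_kP(R_k)$. Assume $\pi>0$ and, omitting null regions, put
$$\Delta(s)=\sum_k\frac{P(R_k)}{\pi}\,\bigl|\theta(R_k^s)-\theta(R_k)\bigr|.$$

**Theorem 3.4.** *Assume (B1), (B2), size weights and $0\le\psi\le1$. Then*
$$\mathbb E\max_{1\le s\le p}|\Delta_n(s)-\Delta(s)|\le C_q(1+\sigma)\,\Phi_q\Bigl(\sqrt{\frac K{n\pi}},\frac{n^{1/q}}{n\pi}\Bigr).$$
*If the regions partition $\mathcal X$, the left side is at most $C(1+\sigma)\sqrt{K/n}$.*

This covers signal and noise variables alike, and any bounded $\psi$ after rescaling. It remains to study $\Delta(s)$. Let $Q_s$ be the product of the law of $X^{(s)}$ and the joint law of the other coordinates.

**(B3)** The regions partition $\mathcal X$, size weights are used, and $0\le\psi\le1$.

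**(B4)** There is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$, not depending on $n$, such that for all $s$ and all measurable $A$,
$$P(A)\le\omega(Q_s(A)),\qquad Q_s(A)\le\omega(P(A)).$$

For a function $f$, let $f_{\mathcal T}$ be its conditional expectation under $P$ given the partition $\mathcal T=\{R_k\}$. Write $a(f)=\mathbb E_P|f-f_{\mathcal T}|$ for the approximation error.

**Theorem 3.5.** *Under (B1)–(B4),*
$$\mathbb E\max_{s\in\mathcal N}\Delta_n(s)\le\omega\bigl(\omega(a(\psi))\bigr)+C(1+\sigma)\sqrt{K/n}.$$

Every function $f$ that is constant on leaves satisfies $a(\psi)\le2\,\mathbb E_P|\psi-f|$. Under these assumptions, then, *any $L^1$-consistent tree with $o(n)$ leaves filters all noise variables simultaneously*.

**Example 2.** Assumption (B4) allows strong dependence. Suppose that both Kullback–Leibler divergences between $P$ and $Q_s$ are at most $\kappa$. The data processing inequality gives $P(A)\le(\kappa+\log2)/\log(1/Q_s(A))$, and likewise with the two measures exchanged. Capping this bound at one and taking its concave majorant gives (B4).

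For Gaussian features the two divergences sum to $r_s^2/(1-r_s^2)$, where $r_s$ is the multiple correlation of $X^{(s)}$ with the other features. Coordinatewise transformations cannot increase them. A Gaussian copula with all correlations equal to $0.9$ has $r_s^2\le0.9$, so $\kappa=9$ works for every $p$. ∎

**Example 3.** Assumption (B4) cannot simply be deleted. Let $X$ be uniform on $\{(0,0),(0,1),(1,1)\}$ and let $\psi(x)=x^{(1)}$. Take the leaves $\{x^{(2)}=0\}$, $\{(0,1)\}$ and $\{(1,1)\}$. The tree is exact, so $a(\psi)=0$. However, releasing the noise variable from the first leaf moves its mean from $0$ to $1/3$, and $\Delta(2)=1/9$. ∎

### 3.4. Signal variables and exact recovery

Let $\psi_s$ be obtained from $\psi$ by integrating out coordinate $s$ against the marginal law of $X^{(s)}$, and put
$$\tau_s=\mathbb E_{Q_s}(\psi-\psi_s)^2.$$
Up to normalization, this is the marginal total Sobol index of [2]. Call $s$ *additive* if $\psi$ is the sum of a function $\phi_s(x^{(s)})$ and a function of the other coordinates. In that case $\tau_s=\operatorname{Var}\phi_s(X^{(s)})$. Set $b_s=0$ if $s$ is additive, and $b_s=\omega(a(\psi))+\omega(a(\psi_s))$ otherwise.

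**Theorem 3.6.** *Assume (B1)–(B4).*

*(a) For every $s$, $\ \omega\bigl(\Delta(s)+a(\psi)\bigr)\ge\tau_s-b_s$.*

*(b) Suppose that $K=o(n)$ and, for a constant $\tau>0$,*
$$a(\psi)\to0,\qquad\max_{s\in\mathcal S}b_s\to0,\qquad\min_{s\in\mathcal S}\tau_s\ge\tau. \tag{4}$$
*Then for every fixed $\lambda>0$ with $\omega(2\lambda)<\tau$,*
$$\mathbb P\bigl\{\{s:\Delta_n(s)>\lambda\}=\mathcal S\bigr\}\to1. \tag{5}$$

*(c) Suppose that $\mathcal S$, $\psi$ and the law of $X^{(\mathcal S)}$ do not change with $n$, and that the leaf containing $X$ has diameter in the signal coordinates tending to zero in probability. Then (4) holds for some $\tau>0$.*

The diameter condition in (c) is a weakened form of (A3) in [11]. Under overlap it yields exact recovery for every bounded measurable target, including pure interactions, with any number of noise variables.

## 4. CART rules in high dimensions

We now remove the approximation assumption for additive targets. Grow a CART regression tree [5] for $g(Y)$ on an independent sample of size $n_0$. Call the tree *greedy to depth $L$* if every node of depth less than $L$ that admits a positive decrease in squared-error impurity is split at a feature and cut point maximizing that decrease. Deeper splits may be made in any axis-aligned way.

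**Theorem 4.1.** *Assume (B1) and (B4). Let $\psi(x)=\sum_{s\in\mathcal S}\phi_s(x^{(s)})$ take values in $[0,1]$. Suppose that the total variations of the $\phi_s$ sum to at most $B$ and that $\operatorname{Var}\phi_s(X^{(s)})\ge\tau$ for all $s\in\mathcal S$, where $B$ and $\tau>0$ are constants. Use all leaves, with size weights, of a tree that is greedy to depth $L_n$. If*
$$n_0\to\infty,\qquad L_n\to\infty,\qquad K=o(n),\qquad\log p=o(n_0),$$
*then (5) holds for every fixed $\lambda>0$ with $\omega(2\lambda)<\tau$.*

The bound on the approximation error adapts the impurity-gain argument of Klusowski and Tian [8]. The conclusion about selection then follows from Theorem 3.6.

When $n_0$ is a fixed fraction of the total sample size $N=n+n_0$, no method can weaken the condition on $p$. To see this, take independent fair binary features, standard normal errors, and $\psi(x)=bx^{(s)}$ with $s$ unknown. By Fano's inequality, every selector errs for some $s$ with probability at least $1-(Nb^2/4+\log2)/\log p$. If $\log p\ge cN$, this is bounded away from zero for a small enough constant $b>0$.

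## 5. Discussion

For tree rules with size weights, the stochastic error of VarPro is governed by the number of rules and the number of observations they cover. Dimension, depth and the size of the smallest leaf do not enter. The dimension matters when the rules are generated, since the tree must approximate $\psi$.

Some questions remain open. As in the theory of [11], we analyze the unstandardized score with rules independent of the scoring sample. The bound in Theorem 3.5 passes to averages over repeated splits by convexity, but we do not treat the standardized score or the guided splitting used in their algorithm. The threshold in (5) may be any sufficiently small constant, but how small depends on $\tau$ and $\omega$. Finally, Theorem 3.2 is a worst-case statement, and particular distributions may need less than (3).

## Appendix A. A maximal inequality for seminorms

Let $e_i$ be independent random signs, independent of everything else. We use the following standard facts about independent random elements [3, 9].

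- *Symmetrization.* For any seminorm, $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|\le2\,\mathbb E\|\sum_ie_iZ_i\|$.
- *Lévy's inequality.* Partial sums of symmetric summands satisfy $\mathbb P\{\max_{l\le n}\|S_l\|>t\}\le2\,\mathbb P\{\|S_n\|>t\}$.
- *Efron–Stein inequality.* $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th argument of $F$.
- *Finite classes.* If the pairs $(X_i,\xi_i)$ are i.i.d. and a class $\mathcal A$ picks out at most $\Lambda$ subsets of any $n$ points, then
$$\mathbb E\sup_{A\in\mathcal A}\Bigl|\sum_{i=1}^n\bigl(\xi_i1_A(X_i)-\mathbb E\,\xi_i1_A(X_i)\bigr)\Bigr|\le2\sqrt{2n\,\mathbb E\xi_1^2\,\log(2\Lambda)}. \tag{6}$$

The stopping-time step in the next proof is the classical device of Hoffmann-Jørgensen [7].

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be independent square-integrable vectors in a finite-dimensional space with seminorms $\|\cdot\|_{(s)}$, $s\le p$. Put $\|\cdot\|_*=\max_s\|\cdot\|_{(s)}$ and $v_s=\sum_i\mathbb E\|Z_i\|_{(s)}^2$. For an integer $j\ge1$, define*
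$$\mu=\max_s\mathbb E\Bigl\|\sum_ie_iZ_i\Bigr\|_{(s)},\qquad J=\mathbb E\max_i\|Z_i\|_*,\qquad\Gamma^2=\Bigl(\sum_sv_s^j\Bigr)^{1/j}.$$
*Then $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|_*\le36j(\mu+J+\Gamma)$.*

*Proof.* Fix $t>2\mu$ and let $S_l=\sum_{i\le l}e_iZ_i1\{\|Z_i\|_*\le t\}$, with $S_0=0$. Fix $s$. Averaging over the signs of the omitted terms and using Jensen's inequality gives $\mathbb E\|S_n\|_{(s)}\le\mu$. Deleting the $i$th summand changes $\|S_n\|_{(s)}$ by at most $\|Z_i\|_{(s)}$, so $\operatorname{Var}\|S_n\|_{(s)}\le v_s$. By the inequalities of Lévy and Chebyshev,
$$\mathbb P\{\max_l\|S_l\|_{(s)}>t\}\le8v_s/t^2.$$

Set $T_0=0$. Let $T_{r+1}$ be the first $l\in(T_r,n]$ with $\|S_l-S_{T_r}\|_{(s)}>2t$, or $\infty$ if there is none. For each $i$, the event $\{\max_{l>i}\|S_l-S_i\|_{(s)}>2t\}$ is independent of $\{T_r=i\}$ and implies $\max_l\|S_l\|_{(s)}>t$. By induction,
$$\mathbb P\{T_j<\infty\}\le(8v_s/t^2)^j.$$
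Each summand has seminorm at most $t$, so each increment between consecutive finite stopping times has seminorm at most $3t$. Hence $T_j=\infty$ implies $\|S_n\|_{(s)}\le3jt$. Summing over $s$ and removing the truncation,
$$\mathbb P\Bigl\{\Bigl\|\sum_ie_iZ_i\Bigr\|_*>3jt\Bigr\}\le\mathbb P\{\max_i\|Z_i\|_*>t\}+(8\Gamma^2/t^2)^j.$$
For $t>2\mu+3\Gamma$, the last term is at most $9\Gamma^2/t^2$. Integrating over $t$ gives $\mathbb E\|\sum_ie_iZ_i\|_*\le3j(2\mu+6\Gamma+J)$. Symmetrization completes the proof. ∎

## Appendix B. Key lemma for sums over released regions

The next lemma allows the $X_i$ to have different laws. It therefore applies both to random features and conditionally on the features.

**Lemma B.1.** *Let $(X_i,\xi_i)$, $i\le n$, be independent, with $\mathbb E(|\xi_i|^q\mid X_i)\le\sigma^q$ for some $q\ge2$. Put*
$$\nu(A)=\sum_i\mathbb P\{X_i\in A\},\qquad G(A)=\sum_i\bigl(\xi_i1_A(X_i)-\mathbb E\,\xi_i1_A(X_i)\bigr).$$
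*Let $R_k$ be disjoint boxes with $\nu_k=\nu(R_k)>0$, and let $w_k\ge0$ be constants summing to one. Set $\alpha=\sum_kw_k\nu_k^{-1/2}$ and $\beta=n^{1/q}\max_kw_k/\nu_k$. Then*
$$\mathbb E\max_s\sum_kw_k\Bigl(\frac{|G(R_k)|}{\nu(R_k)}+\frac{|G(R_k^s)|}{\nu(R_k^s)}\Bigr)\le C_q\,\sigma\,\Phi_q(\alpha,\beta).$$

*Proof.* We have $\mathbb EG(A)^2\le\sigma^2\nu(A)$, $G(R_k^s)=G(R_k)+G(F_k^s)$ and $\nu(R_k^s)\ge\nu_k$. The terms involving $G(R_k)$ therefore contribute at most $2\sigma\alpha$. It remains to bound
$$\mathbb E\max_s\sum_kc_{ks}|G(F_k^s)|,\qquad c_{ks}=\frac{w_k}{\nu(R_k^s)}\le c_*:=\max_k\frac{w_k}{\nu_k}.$$
Apply Lemma A.1 with $j=\lceil q\rceil$, the arrays $Z_i=(\xi_i1\{X_i\in F_k^s\})_{k,s}$, and the seminorms $\|z\|_{(s)}=\sum_kc_{ks}|z_{ks}|$. Then $\|Z_i\|_{(s)}=|\xi_i|H_s(X_i)$, where $H_s=\sum_kc_{ks}1_{F_k^s}$. Split $H_s^2=D_s+O_s$ into its diagonal and off-diagonal parts:
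$$D_s=\sum_kc_{ks}^21_{F_k^s},\qquad O_s=\sum_{k\ne l}c_{ks}c_{ls}1_{F_k^s\cap F_l^s}.$$

Since $\nu(F_k^s\cap F_l^s)\le\sqrt{\nu(R_k^s)\nu(R_l^s)}$, the integral of the $(k,l)$ term of $O_s$ is at most $w_kw_l/\sqrt{\nu_k\nu_l}$. By Lemma 2.1(b), this term is nonzero for at most one $s$. Thus $O=\sum_sO_s$ satisfies
$$\int O\,d\nu\le\alpha^2. \tag{7}$$

*Bound for $\mu$.* By the Cauchy–Schwarz inequality,
$$\mu\le\max_s\sum_kc_{ks}\,\sigma\sqrt{\nu(F_k^s)}\le\sigma\alpha.$$

*Bound for $J$.* We have $D_s\le c_*H_s\le(c_*^2+H_s^2)/2$, and hence $H_s^2\le c_*^2+2O_s$. It follows that $\max_sH_s\le c_*+\sqrt{2O}$. Using $\mathbb E\max_i|\xi_i|\le\sigma n^{1/q}$ and (7),
$$J\le c_*\,\mathbb E\max_i|\xi_i|+\Bigl(2\sum_i\mathbb E\,\xi_i^2O(X_i)\Bigr)^{1/2}\le\sigma\beta+\sqrt2\,\sigma\alpha.$$

*Bound for $\Gamma$.* Put $y_{ks}=\nu(F_k^s)/\nu(R_k^s)^2$. Then $y_{ks}\le1/\nu_k$, and Lemma 2.1(a) gives $\sum_sy_{ks}\le n/\nu_k^2$. Therefore $\sum_sy_{ks}^j\le n\,\nu_k^{-j-1}$. Also
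$$v_s\le\sigma^2\Bigl(\sum_kw_k^2y_{ks}+\int O_s\,d\nu\Bigr).$$
Minkowski's inequality in $\ell^j$ and (7) now give
$$\Gamma^2\le\sigma^2\Bigl(n^{1/j}\sum_kw_k^2\nu_k^{-1-1/j}+\alpha^2\Bigr)\le\sigma^2\Bigl(\beta\sum_kw_k\nu_k^{-1/j}+\alpha^2\Bigr)\le\sigma^2\bigl(\beta\alpha^{2/j}+\alpha^2\bigr).$$
The middle step uses $j\ge q$, and the last uses concavity of $x\mapsto x^{2/j}$.

Altogether, $\mu+J+\Gamma\le C\sigma(\alpha+\beta+\beta^{1/2}\alpha^{1/j})$. When $q=2$, the last term is at most $(\alpha+\beta)/2$. ∎

## Appendix C. Consistency for noise variables (proofs of Theorem 3.1 and Proposition 3.3)

Let $\Delta_n^\psi(S)$ be the score computed with $\psi(X_i)$ in place of $g(Y_i)$ and the same weights. Then
$$|\Delta_n(S)-\Delta_n^\psi(S)|\le\sum_kW_k|\bar\varepsilon(R_k^S)-\bar\varepsilon(R_k)|. \tag{8}$$
If $S\subseteq\mathcal N$, then $\psi$ takes the same set of values on $R_k^S$ as on $R_k$. Hence $\Delta_n^\psi(S)\le\eta_n$.

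*Proof of Theorem 3.1.* Condition on $X_1,\dots,X_n$ and discard the empty rules. Apply Lemma B.1 with $\xi_i=\varepsilon_i$ and $w_k=W_k$. The measure $\nu$ now counts observations, and $G(A)/\nu(A)=\bar\varepsilon(A)$. By (8),
$$\mathbb E\Bigl[\max_{s\le p}|\Delta_n(s)-\Delta_n^\psi(s)|\Bigm|X_1,\dots,X_n\Bigr]\le C_q\sigma\Phi_q(\alpha_n,\beta_n). \tag{9}$$
This proves the first assertion.

For size weights, $\alpha_n=\sum_k\sqrt{m_k}/M\le\sqrt{K/M}$ and $\beta_n=n^{1/q}/M$. Assumption (B1) implies the same assumption with $q=2$, which gives (2). Under (3), both $\alpha_n$ and $\beta_n$ tend to zero in probability. The conditional Markov inequality and bounded convergence then give the last assertion. ∎

*Proof of Proposition 3.3.* For (a), the right side of (8) is at most
$$\frac{2}{\min_km_k}\max_A\Bigl|\sum_i\varepsilon_i1_A(X_i)\Bigr|,$$
where $A$ ranges over the $2K$ sets $R_k$ and $R_k^S$. By (6), the maximum is $O_p(\sqrt{n\log(2K)})$.

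For (b), condition on the features. Then $\bar\varepsilon(R_k^S)-\bar\varepsilon(R_k)$ is a linear combination of independent centered errors. Its squared coefficients sum to $1/m_k-1/m_k^S$, where $m_k^S$ is the number of observations in $R_k^S$. The conditional mean of the right side of (8) is therefore at most $\sigma\alpha_n$. ∎

## Appendix D. Lower bounds (proof of Theorem 3.2)

We give one construction for each term and use the one whose term is larger. If $\bar M>n/2$, then $n^{1/q}/\bar M\le\sqrt{2/\bar M}\le\sqrt{K/\bar M}$. The second construction is thus needed only when $\bar M\le n/2$.

*The term $\sqrt{K/\bar M}$.* Let $p=1$, let $X$ be uniform on $[0,1]$, and let $g(Y)=\varepsilon$ be an independent random sign. Take $K$ consecutive intervals of length $\rho=\bar M/(nK)\le1/2$, and put $m=n\rho\ge1$. Every released region is $[0,1]$, so
$$\Xi:=M\Delta_n(1)=\sum_k\Bigl|\sum_i\bigl(1_{R_k}(X_i)-m_k/n\bigr)\varepsilon_i\Bigr|.$$
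The squared coefficients in the $k$th inner sum add up to $u_k=m_k(1-m_k/n)$. We have
$$\mathbb Eu_k=(n-1)\rho(1-\rho)\ge m/4,\qquad \mathbb Eu_k^2\le\mathbb Em_k^2\le2m^2.$$
Hölder's inequality gives $\mathbb E\sqrt{u_k}\ge(\mathbb Eu_k)^{3/2}(\mathbb Eu_k^2)^{-1/2}\ge\sqrt m/(8\sqrt2)$.

Khintchine's inequality, $\mathbb E|\sum_ia_ie_i|\ge(\sum_ia_i^2/2)^{1/2}$, now yields $\mathbb E\Xi\ge K\sqrt m/16$. By Cauchy–Schwarz, $\mathbb E\Xi^2\le K^2m$. The Paley–Zygmund inequality therefore gives $\mathbb P\{\Xi\ge K\sqrt m/32\}\ge2^{-10}$. Markov's inequality gives $\mathbb P\{M>2^{11}\bar M\}\le2^{-11}$. Since $K\sqrt m=\sqrt{K\bar M}$,
$$\mathbb P\Bigl\{\Delta_n(1)\ge2^{-16}\sqrt{K/\bar M}\Bigr\}\ge2^{-11}.$$

*The term $n^{1/q}/\bar M$.* Here $\pi=\bar M/n\le1/2$ and $n\ge4$. Let $p=10n+1$ and let $X^{(1)}$ be uniform on $\{1,\dots,K\}$. Independently, let the other $10n$ features all equal zero with probability $\pi$. Otherwise, let one of them, chosen uniformly, equal one and the rest equal zero. Take
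$$R_k=\{x:x^{(1)}=k,\ x^{(2)}=\dots=x^{(p)}=0\}.$$
These are leaves of a tree that splits on each binary feature in turn and then on $x^{(1)}$. Independently of $X$, let $g(Y)=\varepsilon$ equal $\pm n^{1/q}$ with probability $1/(2n)$ each, and zero otherwise. Then $\mathbb E|\varepsilon|^q=1$.

With probability $(1-1/n)^{n-1}(1-\pi)\ge1/(2e)$, exactly one error is nonzero and its observation lies outside all the regions. Condition on the errors and on this observation. Say it has $x^{(1)}=k$ and $x^{(s)}=1$, where $s\ge2$. The other $n-1$ feature vectors are still i.i.d., so:

- $m_k=0$ has probability $(1-\pi/K)^{n-1}\le e^{-3/4}<1/2$;
- the event that another observation has $x^{(s)}=1$ has probability at most $1/10$;
- $M>10\bar M$ has probability at most $1/10$.

With conditional probability at least $3/10$, none of these occurs. In that case
$$\Delta_n(s)\ge\frac{m_k}{M}\cdot\frac{n^{1/q}}{m_k+1}\ge\frac{n^{1/q}}{20\bar M}.\qquad∎$$

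## Appendix E. Uniform approximation of the scores (proof of Theorem 3.4)

Since $M$ is binomial with parameters $n$ and $\pi$,
$$\mathbb E[M^{-1}1\{M\ge1\}]\le2\,\mathbb E[(M+1)^{-1}]\le2/(n\pi).$$
Each term of $\Phi_q(\sqrt{K/M},n^{1/q}/M)$ is a multiple of $M^{-\gamma}$ with $0<\gamma\le1$. By (9) and Jensen's inequality, $\mathbb E\max_s|\Delta_n(s)-\Delta_n^\psi(s)|$ obeys the stated bound.

It remains to compare $\Delta_n^\psi$ with $\Delta$. Discard null regions and put $w_k=P(R_k)/\pi$. Because $0\le\psi\le1$,
$$|\Delta_n^\psi(s)-\Delta(s)|\le\sum_k|W_k-w_k|+\sum_kw_k\Bigl(|\bar\psi(R_k)-\theta(R_k)|+|\bar\psi(R_k^s)-\theta(R_k^s)|\Bigr).$$
The first sum does not depend on $s$. Comparing both weights with $m_k/(n\pi)$ shows that it is at most $2\sum_k|m_k-nP(R_k)|/(n\pi)$, also when $M=0$. Its mean is therefore at most $2\sqrt{K/(n\pi)}$.

For the second sum, let $G_\psi$ and $G_1$ be the centered sums of Lemma B.1 for $\xi_i=\psi(X_i)$ and $\xi_i=1$. Now $\nu=nP$. For every $A$ with $P(A)>0$, whether or not it contains observations,
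$$\nu(A)\bigl(\bar\psi(A)-\theta(A)\bigr)=G_\psi(A)-\bar\psi(A)G_1(A).$$
Hence $|\bar\psi(A)-\theta(A)|\le(|G_\psi(A)|+|G_1(A)|)/\nu(A)$. Apply Lemma B.1 to each of the two sums, with $\sigma=1$, $\alpha\le\sqrt{K/(n\pi)}$ and $\beta=n^{1/q}/(n\pi)$. This proves the first assertion. The second is the case $\pi=1$, $q=2$. ∎

## Appendix F. Population scores (proofs of Theorems 3.5 and 3.6)

The idea is to write the released mean as a conditional expectation under $Q_s$, and to use (B4) to pass between $P$ and $Q_s$.

Fix $s$. Write $Q=Q_s$ and $X=(U,V)$ with $U=X^{(s)}$. By (B4), $P$ and $Q$ have the same null sets. For $0\le f\le1$, the formula $\mathbb E_Pf=\int_0^1P\{f>t\}\,dt$, its analogue for $Q$, and Jensen's inequality give
$$\mathbb E_Pf\le\omega(\mathbb E_Qf),\qquad\mathbb E_Qf\le\omega(\mathbb E_Pf). \tag{10}$$

Let $\psi^-(V)=\mathbb E_P(\psi\mid V)$, and let $\Pi$ denote conditional expectation given $\mathcal T$ under $Q$. Write $R_k=I_k\times A_k$, where $I_k$ is the side in coordinate $s$. Under $Q$, the variables $U$ and $V$ are independent, and $V$ has the same law as under $P$. For each non-null leaf, therefore,
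$$\theta(R_k^s)=\mathbb E(\psi^-(V)\mid V\in A_k)=\mathbb E_Q(\psi^-\mid R_k).$$
Consequently
$$\Delta(s)=\mathbb E_P|\psi_{\mathcal T}-\Pi\psi^-|. \tag{11}$$

*Proof of Theorem 3.5.* If $s\in\mathcal N$, then $\psi^-=\psi$. The operator $\Pi$ fixes $\psi_{\mathcal T}$ and is a contraction on $L^1(Q)$. By (10) and (11),
$$\Delta(s)\le\omega\bigl(\mathbb E_Q|\Pi(\psi_{\mathcal T}-\psi)|\bigr)\le\omega\bigl(\mathbb E_Q|\psi_{\mathcal T}-\psi|\bigr)\le\omega\bigl(\omega(a(\psi))\bigr).$$
Theorem 3.4 completes the proof. ∎

*Proof of Theorem 3.6.* (a) Let $h=\psi-\psi_s$ and $d=\Pi\psi^--\psi^-$. Both are bounded by one in absolute value. Since $\psi_s=\mathbb E_Q(\psi\mid V)$, the function $h$ is $Q$-orthogonal to every bounded function of $V$. Hence
$$\tau_s=\mathbb E_Q[h(\psi-\psi^-)]=\mathbb E_Q[h(\psi-\Pi\psi^-)]+\mathbb E_Q[hd].$$
By (10) and (11), the first term is at most
$$\omega(\mathbb E_P|\psi-\Pi\psi^-|)\le\omega(a(\psi)+\Delta(s)).$$
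The function $d$ is $Q$-orthogonal to functions that are constant on leaves. So by (10),
$$\mathbb E_Q[hd]\le\mathbb E_Q|\psi-\psi_{\mathcal T}|+\mathbb E_Q|\psi_s-(\psi_s)_{\mathcal T}|\le\omega(a(\psi))+\omega(a(\psi_s)).$$

If $s$ is additive, then $h$ is a function of $U$. For each $u$, the sets $A_k$ with $u\in I_k$ partition the space of $V$. Thus for almost every $u$,
$$\mathbb E_Q(\Pi\psi^-\mid U=u)=\sum_{k:\,u\in I_k}\mathbb E[\psi^-(V)1_{A_k}(V)]=\mathbb E\psi^-(V).$$
This gives $\mathbb E_Q(d\mid U)=0$, and so $\mathbb E_Q[hd]=0$.

(b) For large $n$ we have $a(\psi)\le\lambda/2$ and $\max_{s\in\mathcal S}b_s<\tau-\omega(2\lambda)$. Part (a) then forces $\Delta(s)>3\lambda/2$ for all $s\in\mathcal S$. On the other hand, $\max_{s\in\mathcal N}\Delta(s)\le\omega(\omega(a(\psi)))\to0$. By Theorem 3.4, $\max_s|\Delta_n(s)-\Delta(s)|\xrightarrow{p}0$, and (5) follows.

(c) For $s\in\mathcal S$, the number $\tau_s$ depends only on $\psi$ and the law of $X^{(\mathcal S)}$, so it is fixed. If $\tau_s=0$, then $\psi=\psi_s$ almost surely under $Q$, and hence under $P$. This contradicts the minimality of $\mathcal S$. Thus $\tau=\min_{s\in\mathcal S}\tau_s>0$.

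Next, let $f$ be $\psi$ or one of the $\psi_s$. It is a fixed $[0,1]$-valued function of $x^{(\mathcal S)}$. Given $\delta>0$, choose a $[0,1]$-valued function $f'$ of $x^{(\mathcal S)}$ that is Lipschitz, with constant $\ell$ say, and satisfies $\mathbb E_P|f-f'|\le\delta$. Writing $R(X)$ for the leaf containing $X$,
$$a(f)\le2\delta+a(f')\le2\delta+\mathbb E_P\min\{1,\ell\operatorname{diam}_{\mathcal S}R(X)\}\to2\delta.$$
Since $\delta$ is arbitrary, $a(f)\to0$, which proves (4). ∎

## Appendix G. CART rules (proof of Theorem 4.1)

Every signal variable is additive, so $b_s=0$ and $\tau_s\ge\tau$. By Theorem 3.6(b), it suffices to show $a(\psi)\xrightarrow{p}0$.

Let $\mathbb P_0$ denote averaging over the sample used to grow the tree. In this appendix, bars denote node averages in that sample. Fix $L$ and take $n$ so large that $L_n\ge L$. Let $\mathcal A$ be the class of intersections of at most $L$ axis-aligned half-spaces. It picks out at most $(2p(n_0+1))^L$ subsets of the sample. Define
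$$\delta=\max_{\xi\in\{1,\psi,\psi^2,\varepsilon,\varepsilon\psi\}}\ \sup_{A\in\mathcal A}\bigl|\mathbb P_0(\xi1_A)-\mathbb E(\xi1_A)\bigr|.$$
By (6), $\mathbb E\delta\le C(1+\sigma)\sqrt{L\log(2pn_0)/n_0}\to0$.

Let $\mathcal T_l$ be the partition obtained by cutting the tree at depth $l$. For a node $A$, let $\gamma_A$ be the largest decrease in overall training mean squared error obtainable by splitting $A$. The decreases made at the first $L$ levels sum to at most $\mathbb P_0g^2$. Hence some $l<L$ satisfies
$$\sum_{A\in\mathcal T_l}\gamma_A\le\mathbb P_0g^2/L.$$

For $A\in\mathcal T_l$, a feature $s$ and a cut point $t$, put $z=\mathbb P_0[(g-\bar g(A))1_A1\{x^{(s)}>t\}]$. If either daughter is empty, then $z=0$. Otherwise the split decreases the training error by $z^2(1/p_-+1/p_+)$, where $p_\pm$ are the empirical masses of the daughters. In both cases $|z|\le\sqrt{\gamma_A\mathbb P_0(A)}$.

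The residuals $g-\bar g(A)$ sum to zero over $A$. Summation by parts along each coordinate therefore gives
$$\mathbb P_0[(g-\bar g(A))\psi1_A]\le B\sqrt{\gamma_A\mathbb P_0(A)}.$$
Let $f=\sum_{A\in\mathcal T_l}\bar\psi(A)1_A$. The left sides of the last display sum over $A$ to
$$\mathbb P_0[g(\psi-f)]=\mathbb P_0(\psi-f)^2+\mathbb P_0(\varepsilon\psi)-\mathbb P_0(\varepsilon f).$$
By Cauchy–Schwarz, the right sides sum to at most $B\sqrt{\mathbb P_0g^2/L}$. There are at most $2^L$ nodes and $0\le f\le1$, so
$$\mathbb P_0(\psi-f)^2\le B\sqrt{\mathbb P_0g^2/L}+(1+2^L)\delta.$$

Expanding the square on each node gives $\mathbb E_P(\psi-f)^2\le\mathbb P_0(\psi-f)^2+4\cdot2^L\delta$. The final partition refines $\mathcal T_l$, so
$$a(\psi)^2\le\mathbb E_P(\psi-\psi_{\mathcal T})^2\le\mathbb E_P(\psi-f)^2.$$
Taking expectations and using $\mathbb Eg(Y)^2\le1+\sigma^2$,
$$\mathbb E\,a(\psi)^2\le B\sqrt{(1+\sigma^2)/L}+6\cdot2^L\,\mathbb E\delta.$$
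Let $n\to\infty$ and then $L\to\infty$. ∎

*Remark.* The factor $\log p$ enters only here, through the generic bound (6). Maximal inequalities for unstructured random vectors depend on the dimension [1]. Lemma B.1 avoids that dependence by using Lemma 2.1.
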